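# A Product Law for Wavelet Amendment of Polynomial Models in Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonlinearity of a Hammerstein system is modelled by an assembly of a polynomial with $n$ coefficients and $N$ freely chosen wavelets with $p$ vanishing moments. For nonlinearities that are smooth apart from finitely many interior power-type singularities, and for $N$ at least a multiple of $\log n$, the least $L^2$ error is shown to have exact order $n^{-\alpha-1/2}N^{-p}$. Here $\alpha$ is the smallest singular exponent other than $0,\dots,p-1$, assumed to exist. On piecewise Hölder classes of exponent $\nu>p$ with separated breakpoints, $s$ terms in total give the exact order $s^{-\min\{\nu,2p+1/2\}}$, against $s^{-p}$ for the wavelets alone. The least-squares polynomial does not give this gain: for a piecewise $C^\infty$ nonlinearity with a jump, large $n$ and $N\ge n$, the error is at least of order $n^{p-1}N^{-p}$. For white inputs and known class parameters, the order of the minimax identification error over assemblies of a given size is determined.**

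***Index Terms*—Hammerstein system, nonlinear approximation, order statistics, polynomial models, saturation, wavelet bypass.**

## I. Introduction

Śliwiński, Rozenblit, Marcellin and Klempous [1] correct a polynomial *pre-model* of a Hammerstein nonlinearity by adding a wavelet *bypass*. The degree of their pre-model is below the number $p$ of vanishing moments. It therefore lies in the span of the scaling functions and cancels from the resulting *assembly*; see [1, (8), (9), (13)]. Other pre-models are admitted in [1, Remark 6], with no gain in rate.

We ask whether a pre-model can be of real use. Given a fixed wavelet family and a budget of $s$ terms, is it worth spending some of them on a polynomial, and on which one?

For a piecewise smooth function with jumps, polynomials alone have $L^2$ error of order $s^{-1/2}$. Freely chosen wavelets reach $s^{-p}$ and in general saturate there; see [2] and, e.g., [3, Th. 2.5]. One might expect the assembly to inherit the better of these orders. Under the assumptions of Sections II and IV, we show instead that

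- the gains of the two modules *multiply*, which moves the saturation order from $p$ to exactly $2p+1/2$ (Theorems 1 and 2);
- for $p\ge2$, in the presence of a jump, a least-squares pre-model of high degree is worse than none (Theorem 3);
- the gain survives identification from noisy input-output data (Theorem 4).

Polynomial-wavelet regression was introduced in [4], [5], where a polynomial of low degree removes boundary effects. The classical device of subtracting jumps to accelerate a global series goes back to Krylov (see [6, Sec. 4.1]), and it corresponds to one of our two factors. Work on unions of bases such as [7] concerns the recovery of sparse representations. Optimal statistical rates for piecewise smooth regression are known when the order of the wavelets or splines matches the smoothness [8], [9]. Piecewise polynomials of variable order and rational functions resolve singularities faster still [10]. Our subject is a *fixed* wavelet family, for which we know of no earlier result on the exact order of the assembly.

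## II. Assumptions and Preliminaries

The Hammerstein system is described by

$$y_t=\sum_{i=0}^\infty\lambda_i m(x_{t-i})+z_t. \tag{1}$$

From the pairs $(x_t,y_t)$, $t=1,\dots,k$, we recover on $[0,1]$ the regression function

$$\mu(x)=\lambda_0m(x)+Em(x_0)\sum_{i\ge1}\lambda_i. \tag{2}$$

Fix an integer $p\ge1$ and numbers $\nu>p$, $B\ge1$, $0<\delta\le1/2$. The class $\mathcal S$ consists of the systems satisfying the following assumptions:

1) The inputs are i.i.d., with a density that is at least $1/B$ on $[0,1]$.
2) $\sup|m|\le B$ and $\sum_i|\lambda_i|\le B$.
3) The noise is zero-mean, second-order stationary and independent of the input, with $\sum_{i\in\mathbb Z}|Ez_0z_i|\le B$.
4) $\mu$ belongs to the class $\mathcal F$ of functions for which $[0,1]$ can be cut, at unknown *breakpoints*, into intervals of length at least $\delta$, on each of which the $C^\nu$ norm is at most $B$.

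The $C^\nu$ norm is the sum of the suprema of the derivatives of orders $0\le j<\nu$ and the Hölder constant of the last one, with exponent $\nu-\lceil\nu\rceil+1$.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\asymp$ for equality up to constant factors. Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or $k$.

### A. Wavelets on Intervals

We use the orthonormal CDJV basis [11], or the Haar basis if $p=1$. It consists of $2^M$ scaling functions and wavelets $\psi_{jl}$, $j\ge M$, $0\le l<2^j$. Each $\psi_{jl}$ is orthogonal to polynomials of degree below $p$ and is supported in $I_{jl}=2^{-j}[l-2p,l+2p]\cap[0,1]$. Hence

$$|\langle g,\psi_{jl}\rangle|\le C2^{-j/2}\|g\|_\infty,\qquad |\langle g,\psi_{jl}\rangle|\le C2^{-j(p+1/2)}\max_{I_{jl}}|g^{(p)}|, \tag{3}$$

the latter for $g$ having $p$ continuous derivatives on $I_{jl}$. For $p\le l<2^j-p$ we have $\psi_{jl}(x)=2^{j/2}\psi(2^jx-l)$, where $\psi$ is supported in $[-p,p]$ and $\kappa=\int u^p\psi(u)\,du/p!\ne0$.

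A *bypass of size $N$* is a combination of the scaling functions and at most $N$ wavelets. Let $\sigma_N(g)$ be the distance from $g$ to the set of such bypasses. Thus $\sigma_N(g)^2$ is the sum of all squared wavelet coefficients of $g$ except the $N$ largest. We have

$$\sigma_{N+N'}(g+g_1)\le\sigma_N(g)+\sigma_{N'}(g_1),\qquad \sigma_N(g)\le CN^{-p}\|g^{(p)}\|_\infty, \tag{4}$$

the latter for $g$ having $p$ continuous derivatives on $[0,1]$.

Let $\Pi_n$ be the polynomials of degree below $n$. The set $\mathcal A_{n,N}$ of assemblies consists of the sums of an element of $\Pi_n$ and a bypass of size $N$. The distance from $\mu$ to this set is

$$E_{n,N}(\mu)=\inf_{P\in\Pi_n}\sigma_N(\mu-P). \tag{5}$$

## III. Identification Algorithm

The following observation motivates the construction but is not used in the proofs. Adaptive approximation of order $p$ is governed by the $L^\tau$ quasi-norm of the $p$th derivative, with $\tau=2/(2p+1)$; cf. [2]. Since $\tau<1$, concentration of this derivative on a short interval is strongly rewarded. The pre-model should therefore ignore the jumps of $\mu,\dots,\mu^{(p-1)}$, which cost the bypass little, and fit $\mu^{(p)}$ with an error localized at the breakpoints. Polynomials with localized error are a familiar tool; see, e.g., [12].

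### A. The Pre-Model

Suppose that

$$\mu=g+\sum_{i=1}^Ib_ie_i,\qquad e_i(x)=(x-a_i)_+^{\alpha_i}\ \text{ or }\ (a_i-x)_+^{\alpha_i}, \tag{6}$$

where $g\in C^\nu[0,1]$, $0<a_i<1$, $\alpha_i\ge0$ and $b_i\ne0$. Here $t_+^\beta$ means $t^\beta$ for $t>0$ and $0$ otherwise. The $e_i$ are distinct, and the second form is used only for noninteger $\alpha_i$.

Every $\mu\in\mathcal F$ has the form (6) with integer exponents below $\nu$: subtract the jumps of its Taylor polynomials at the breakpoints. The number of terms, the $b_i$ and the $C^\nu$ norm of $g$ are then bounded uniformly over $\mathcal F$.

By the simultaneous form of Jackson's theorem [13, Ch. 8], there is $G\in\Pi_n$ with

$$\|(g-G)^{(j)}\|_\infty\le Cn^{j-\nu}\|g\|_{C^\nu},\qquad j=0,p. \tag{7}$$

For a term $e(x)=(x-a)_+^\alpha$, put $\beta=\alpha-p$, $c_\alpha=\alpha(\alpha-1)\cdots(\alpha-p+1)$ and $L=\lceil\alpha\rceil+p+1$. If $n<2L$, set $P_e=0$. Otherwise let $d$ be the largest odd integer with $2Ld\le n$, and define the polynomials

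$$J(t)=\left(\frac{\sin(d\arcsin t)}{t\,d}\right)^{2L},\qquad Q_r(t)=t^r\,\frac{\int_0^1u^{r-\beta-1}J(tu)\,du}{\int_0^1u^{r-\beta-1}J(u)\,du}. \tag{8}$$

Let $P_e$ be the $p$-fold integral, from $0$, of $\frac12c_\alpha(Q_{\lceil\alpha\rceil}+Q_{\lceil\alpha\rceil+1})(x-a)$. Its degree is at most $L+2L(d-1)<n$. Terms $(a-x)_+^\alpha$ are treated by the reflection $x\mapsto1-x$. The pre-model is

$$P_n=G+\sum_ib_iP_{e_i}\in\Pi_n. \tag{9}$$

Terms with exponents $0,\dots,p-1$ have $c_\alpha=0$ and are left entirely to the bypass.

### B. Computation From Measurements

The inputs falling in $[0,1]$ cut it into *cells*. Let $Y(v)=y_t$ on the cell with right end $x_t$, and $Y(v)=0$ on the last cell. Integrals against $Y$ are the order-statistics estimates of [1], [14].

Let $K$ be a polynomial with $\int_0^1K=1$ and $\int_0^1u^jK(u)\,du=0$ for $1\le j<\nu$. Put $h_i=2^{-i}(\delta/3)k^{-1/(2\nu+1)}$, for those $i\ge0$ with $h_i\ge1/k$.

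*Step 1.* For each sign with $x\pm h_0\in[0,1]$, compute

$$\bar\mu_i^\pm(x)=\int_0^1K(u)Y(x\pm h_iu)\,du,\qquad \Gamma^\pm(x)=\max_i\sqrt{h_i}\,|\bar\mu_i^\pm(x)-\bar\mu_0^\pm(x)|. \tag{10}$$

Select the admissible sign with the smaller $\Gamma^\pm(x)$, and let $\bar\mu(x)$ be $\bar\mu_0^\pm(x)$ clipped to $[-B,B]$. Data-driven choice of one-sided windows is a known idea; cf. [15], [16].

*Step 2.* In a fixed $L^2$-dense sequence of elements of $\mathcal F$, take the first $\check\mu$ with $\|\check\mu-\bar\mu\|\le\operatorname{dist}(\bar\mu,\mathcal F)+1/k$.

*Step 3.* Form the pre-model (9) of $\check\mu$. Add the scaling part and the $N$ largest wavelet terms of $\check\mu-P_n$. The result is $\hat\mu\in\mathcal A_{n,N}$.

*Remark 1:* Unlike the algorithm of [1], this one works off-line and chooses its own pre-model. It uses $\nu$, $B$ and $\delta$. Step 2 involves a search over breakpoints, and we make no claim about its computational cost.

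## IV. Algorithm Properties

### A. Approximation Error

The first theorem concerns an individual nonlinearity, on which the constants may depend.

*Theorem 1:* Let $\mu$ have the form (6), with at least one exponent outside $\{0,\dots,p-1\}$, and let $\alpha$ be the smallest such exponent. Let $g$ have $p+\lceil\alpha\rceil+1$ continuous derivatives. There is $A$ such that, uniformly in $n\ge2$ and $N\ge A\log n$,

$$E_{n,N}(\mu)\asymp n^{-\alpha-1/2}\,N^{-p}. \tag{11}$$

This order is attained by (9), built with $\nu=p+\lceil\alpha\rceil+1$. The lower bound holds even for pre-models of arbitrary degree with at most $n$ monomials.

*Proof:* See Appendix A. ∎

The theorem can be read as follows:

- The first factor is the classical polynomial error for a singularity of exponent $\alpha$. The second is the saturation error of the wavelets.
- If $\mu$ is piecewise $C^\infty$ and $\mu^{(p)}$ jumps somewhere, then $\alpha=p$, whether or not $\mu$ itself is continuous. Taking $n=N$ gives the order $2p+1/2$.

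For the class $\mathcal F$, put

$$\varepsilon_{n,N}=n^{-p-1/2}N^{-p}+n^{p-\nu}(n+N)^{-p},\qquad \gamma=\min\{\nu,\,2p+\tfrac12\}. \tag{12}$$

*Theorem 2:* There is $A=A(p,\nu,B,\delta)$ such that, uniformly in $n\ge2$ and $N\ge A\log n$,

$$\sup_{\mu\in\mathcal F}E_{n,N}(\mu)\asymp\varepsilon_{n,N},$$

and this order is attained by (9). In particular, $\sup_{\mu\in\mathcal F}\min_{n+N\le s}E_{n,N}(\mu)\asymp s^{-\gamma}$ as $s\to\infty$.

*Proof:* See Appendix B. ∎

### B. Least-Squares Pre-Models

The obvious pre-model is the Legendre projection $S_n\mu$ of $\mu$ onto $\Pi_n$. It is used, with $n=p$, in the experiments of [1]. For large $n$, its Gibbs oscillations spread over the interval, and the bypass has to undo them.

*Theorem 3:* Let $\mu$ consist of finitely many pieces, each $C^\infty$ up to its ends, and have at least one jump. Then, for all sufficiently large $n$ and all $N\ge1$,

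$$\sigma_N(\mu-S_n\mu)\ge c\,n^{p-1}(n+N)^{-p}, \tag{13}$$

where $c$ depends on $\mu$ and on the wavelet basis.

*Proof:* See Appendix C. ∎

With no pre-model the error is $\mathcal O(N^{-p})$. For $N\ge n$, least squares therefore *loses* a factor of order at least $n^{p-1}$, whereas (9) *gains* a factor $n^{p+1/2}$ over that bound.

### C. Convergence Rate

*Theorem 4:* Let $A$ be as in Theorem 2. Uniformly in sufficiently large $k$, $n\ge2$ and $N\ge A\log n$,

$$\inf_{\tilde\mu}\sup_{\mathcal S}E\|\tilde\mu-\mu\|^2\asymp k^{-\frac{2\nu}{2\nu+1}}+\varepsilon_{n,N}^2, \tag{14}$$

where the infimum is over all estimates with values in $\mathcal A_{n,N}$. The estimate $\hat\mu$ attains this order.

*Proof:* See Appendix D. ∎

Consequently:

- The least number of terms with which an assembly attains the optimal rate $k^{-2\nu/(2\nu+1)}$ has order $k^{\nu/(\gamma(2\nu+1))}$. For $\nu\le2p+1/2$, this is $k^{1/(2\nu+1)}$.
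- With a pre-model of bounded degree, every estimate attaining that rate needs at least $ck^{\nu/(p(2\nu+1))}$ wavelets, however they are selected.

## V. Illustration

Take $\mu(x)=e^x$ for $x>1/3$ and $\mu(x)=0$ otherwise, so that $\alpha=p$. The table gives the orders of the $L^2$ error with $s$ terms. The first row is classical, and the others follow from Theorems 1 and 3.

| Model | General $p$ | Haar | $p=5$, as in [1] |
|---|---|---|---|
| Polynomial alone | $s^{-1/2}$ | $s^{-1/2}$ | $s^{-1/2}$ |
| Pre-model of bounded degree, best bypass | $s^{-p}$ | $s^{-1}$ | $s^{-5}$ |
| Least squares, best bypass, $n=N$ | at least $s^{-1}$ | at least $s^{-1}$ | at least $s^{-1}$ |
| Pre-model (9), best bypass, $n=N$ | $s^{-2p-1/2}$ | $s^{-5/2}$ | $s^{-21/2}$ |

For the cusp $\mu(x)=|x-1/3|^{1/2}$, Theorem 1 gives the best order $s^{-p-1}$. An assembly thus finds this continuous function harder than the discontinuous one.

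## VI. Conclusion

A polynomial pre-model chosen for the sake of the bypass more than doubles the approximation order of a fixed wavelet family on sufficiently smooth piecewise Hölder classes. The order $2p+1/2$ cannot be improved. The pre-model has to be designed for this purpose, since least squares can destroy even the order of the wavelets alone.

Our lower bounds measure a pre-model by its degree or, in Theorem 1, by its number of monomials. They do not cover $n$ Legendre polynomials of freely chosen degrees.

## Appendix A: Proof of Theorem 1

### Upper bound

*Lemma 1:* For a term $e$ with location $a$ and exponent $\alpha\ge0$, we have $\|P_e\|_\infty\le Cn^p$ and

$$|(e-P_e)^{(p)}(x)|\le C|c_\alpha|\,n^{-\alpha}|x-a|^{-p}(1+n|x-a|)^{-1},\qquad x\ne a,$$

with $C$ independent of $a$.

*Proof:* The case $n<2L$ is immediate. Otherwise $d\asymp n$. The polynomial $J$ is even, satisfies $0\le J(t)\le\min\{1,C(n|t|)^{-2L}\}$ on $[-1,1]$, and is at least $c$ for $|t|\le1/n$. The denominator $Z$ in (8) is therefore at least $cn^{\beta-r}$. For $0<t\le1$,

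$$Q_r(t)=t^\beta Z^{-1}\int_0^tv^{r-\beta-1}J(v)\,dv.$$

For both values of $r$ we have $r-\beta\ge p$ and $2L-r+\beta\ge\alpha+1$. Estimating the integrals over $[0,t]$ and $[t,1]$ gives, respectively,

$$0\le Q_r(t)\le Ct^\beta\min\{1,(nt)^p\}\le Cn^p,$$

$$0\le t^\beta-Q_r(t)\le Ct^\beta(1+nt)^{-\alpha-1}\le Cn^{-\alpha}t^{-p}(1+nt)^{-1}.$$

One of the two $Q_r$ is even and the other is odd. Their mean thus approximates $\frac12(1+\operatorname{sgn}t)|t|^\beta=t_+^\beta$ with the same bound on both sides of $0$. Finally, $e^{(p)}(x)=c_\alpha(x-a)_+^\beta$. ∎

*Lemma 2:* Let $R$ be bounded, with $p$ continuous derivatives on $[0,1]\setminus\{a\}$ and $|R^{(p)}(x)|\le b|x-a|^{-p}(1+n|x-a|)^{-1}$. There is an integer $C_0=C_0(p)$ such that, for $n\ge2$ and $N\ge\log n$,

$$\sigma_{C_0N}(R)\le C\left(bn^{-1/2}N^{-p}+2^{-N/2}\|R\|_\infty\right).$$

*Proof:* Put $j_0=\lceil\log_2(nN)\rceil$, $N_j=N2^{-|j-j_0|/(4p+2)}$ and $u=|l-2^ja|$. Keep the wavelets with $j\le j_0+N$ and $u\le N_j+4p$. Their number is at most $C(N+j_0)\le C_0N$.

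If $u>N_j+4p$, then $I_{jl}$ is at distance at least $u2^{-j-1}$ from $a$. By (3),

$$|\langle R,\psi_{jl}\rangle|\le Cb\,2^{-j/2}u^{-p}\min\{1,2^j/(nu)\}.$$

At level $j$, the squares of these coefficients sum to at most

$$Cb^2\min\{2^{-j}N_j^{1-2p},\ 2^jn^{-2}N_j^{-1-2p}\}\le Cb^2n^{-1}N^{-2p}\,2^{-|j-j_0|/2},$$

which is summable over $j$. The other omitted wavelets have $j>j_0+N$, and there are at most $CN$ of them per level. By the first bound in (3), they contribute at most $CN2^{-j_0-N}\|R\|_\infty^2\le C2^{-N}\|R\|_\infty^2$. ∎

Apply Lemma 2 to $R=e-P_e$, with $\lfloor N/C_0\rfloor$ in place of $N$. For any fixed $D$ and sufficiently large $A$, we obtain

$$\sigma_N(e-P_e)\le C|c_\alpha|n^{-\alpha-1/2}N^{-p}+C(nN)^{-D},\qquad N\ge A\log n. \tag{15}$$

By (4) and (7),

$$\sigma_N(g-G)\le C\min\{n^{-\nu},n^{p-\nu}N^{-p}\}\le Cn^{p-\nu}(n+N)^{-p}. \tag{16}$$

From now on $\alpha$ is the exponent in Theorem 1 and $r=p+\lceil\alpha\rceil+1$. Divide the wavelets equally among the $I+1$ terms of (6), take $\nu=D=r$, and enlarge $A$. Then (4), (15) and (16) give

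$$\sigma_N(\mu-P_n)\le Cn^{-\alpha-1/2}N^{-p},\qquad N\ge A\log n. \tag{17}$$

### Lower bound

Define $T_hR(x)=h^{-p}\int R(x+hu)\psi(u)\,du$. Suppose that $R$ has $p$ continuous derivatives on $[x-ph,x+ph]$. Integration by parts gives $T_hR(x)=\int R^{(p)}(x+hu)\Psi(u)\,du$, where $\Psi$ is bounded, is supported in $[-p,p]$ and has integral $\kappa$. Hence, for every real $b$,

$$|T_hR(x)-\kappa b|\le C\max_{|v-x|\le ph}|R^{(p)}(v)-b|. \tag{18}$$

For $h=2^{-j}$, $j\ge M$, call the elements of $h\mathbb Z\cap(ph,1-ph)$ *grid points*. At these points $h^{p+1/2}T_hR$ is a wavelet coefficient of $R$. Therefore

$$|T_hR|\ge b\ \text{ at }N'\ge2N\text{ grid points}\quad\Longrightarrow\quad\sigma_N(R)^2\ge\tfrac12N'h^{2p+1}b^2. \tag{19}$$

The next lemma shows that a bypass cannot cancel a large local feature of a polynomial.

*Lemma 3:* Let $R$ be a polynomial with at most $n$ monomials, and let $\rho(x)=\min\{x,1-x\}$. For every fixed $r\ge p$ and all $N\ge1$,

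$$\|\rho^{r+1/2}R^{(r)}\|_\infty\le Cn^{r+1/2}N^p\sigma_N(R).$$

*Proof:* Borwein and Erdélyi [17] proved that a real exponential sum $F(t)=c_0+\sum_{i=1}^nc_ie^{\theta_it}$, with real $\theta_i$, satisfies

$$|F'(t)|\le(2n-1)\,\eta^{-1}\max_{|u-t|\le\eta}|F(u)|,\qquad \eta>0.$$

Substitute $x=e^t$ and $\eta=\rho(x)/(3x)$. For a polynomial $U$ with at most $n$ monomials, this gives $|U'(x)|\le6n\rho(x)^{-1}\max_{|v-x|\le\rho(x)/2}|U(v)|$. Hence, for $\vartheta\ge0$,

$$\|\rho^{\vartheta+1}U'\|_\infty\le6\cdot2^\vartheta n\,\|\rho^\vartheta U\|_\infty. \tag{20}$$

It thus suffices to treat $r=p$, and we may assume $R^{(p)}\not\equiv0$.

Let $\rho^{p+1/2}|R^{(p)}|$ attain its maximum at $x_*$. Put $\rho_*=\rho(x_*)$ and $b=R^{(p)}(x_*)$. By (20), $|R^{(p+1)}(v)|\le Cn|b|/\rho_*$ for $|v-x_*|\le\rho_*/2$. Take $\ell=\epsilon\rho_*/n$ and a dyadic $h\in(\ell/(4pN),\ell/(2pN)]$.

If the constant $\epsilon$ is small, (18) gives $|T_hR|\ge|\kappa b|/2$ on $[x_*-\ell,x_*+\ell]$. This interval contains at least $2N$ grid points. By (19), $\sigma_N(R)^2\ge cN^{-2p}(\rho_*/n)^{2p+1}b^2$. ∎

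Let $a$ be the location of a term with exponent $\alpha$. Fix a closed interval $U\subset(0,1)$, centred at $a$, that contains no other singular point. Let $P$ have at most $n$ monomials. We may assume that $\sigma_N(\mu-P)\le n^{-\alpha-1/2}N^{-p}$, since otherwise there is nothing to prove. We claim that

$$\max_U|P^{(r)}|\le Cn^{r-\alpha}. \tag{21}$$

We telescope, as in Bernstein's inverse theorem. By (4) and (17), for $i\ge1$ and large $N'$,

$$\sigma_{2N'}(P_{2^{i+1}}-P_{2^i})\le C2^{-i(\alpha+1/2)}(N')^{-p}.$$

Lemma 3 then bounds the $r$th derivative of this difference on $U$ by $C2^{i(r-\alpha)}$. Next, choose $i$ with $2^i\le n<2^{i+1}$. The polynomial $P-P_{2^i}$ has at most $2n$ monomials, and $\sigma_{2N}(P-P_{2^i})\le Cn^{-\alpha-1/2}N^{-p}$. Its $r$th derivative is therefore at most $Cn^{r-\alpha}$ on $U$. Since $r>\alpha$, summation proves (21).

We now show that a polynomial obeying (21) cannot follow the singularity at scales well below $1/n$. Put $\beta=\alpha-p$ and $q=r-p$, and let $\Delta_H^q$ be the $q$th forward difference with step $H$. For $t\ne0$, let $F(t)$ be the $p$th derivative, at $a+t$, of the sum of the terms of (6) with location $a$ and exponent $\alpha$. The function $F$ is positively homogeneous of degree $\beta$.

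There is $t_0\in\mathbb Z+\frac12$ with $\Delta_1^qF(t_0)\ne0$. Indeed, if $\alpha$ is not an integer, then $F^{(q)}$ has no zero on at least one half-line, and we place all nodes there. If $\alpha$ is an integer, then $F$ is a nonzero multiple of $t_+^\beta$, and we take $t_0=\frac12-q$.

Uniformly for $|t-t_0|\le1/4$, as $H\to0$,

$$H^{-\beta}\,\Delta_H^q(\mu-P)^{(p)}(a+Ht)=\Delta_1^qF(t)+o(1)+\mathcal O\big((nH)^{r-\alpha}\big). \tag{22}$$

To see this, note that terms at $a$ with exponents in $\{0,\dots,p-1\}$ contribute nothing, and those with $\alpha_i>\alpha$ contribute $\mathcal O(H^{\alpha_i-\alpha})$. The rest of $\mu$ has $r$ continuous derivatives on $U$ and contributes $\mathcal O(H^{r-\alpha})$. The last term of (22) comes from (21).

Fix a small $\eta\le1/8$ and then a small $\epsilon$. Choose dyadic numbers $H\in(\epsilon/(2n),\epsilon/n]$ and $h\in(\eta H/(4pN),\eta H/(2pN)]$. Apply (18) to $\Delta_H^q(\mu-P)$, with $b=H^\beta\Delta_1^qF(t_0)$. By (22) and the continuity of $\Delta_1^qF$ at $t_0$,

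$$|\Delta_H^qT_h(\mu-P)(x)|\ge cH^\beta\qquad\text{for }|x-a-Ht_0|\le\eta H.$$

There are at least $2N$ grid points $x$ in this range. For each of them, $|T_h(\mu-P)|\ge2^{-q}cH^\beta$ at one of the grid points $x,x+H,\dots,x+qH$. These progressions are disjoint because $2\eta<1$. By (19),

$$\sigma_N(\mu-P)^2\ge cN(H/N)^{2p+1}H^{2\beta}\ge cn^{-2\alpha-1}N^{-2p}.\qquad∎$$

## Appendix B: Proof of Theorem 2

For $\mu\in\mathcal F$, the exponents in (6) are integers, so each either has $c_{\alpha_i}=0$ or is at least $p$. The upper bound follows from (4), (15) with $D=p+1$, and (16). All constants are uniform over $\mathcal F$.

Theorem 1, applied to a small multiple of $(x-\frac12)_+^p$, gives the first term of the lower bound.

For the second term, take $\mu(x)=c_1\omega^{-\nu}\sin\omega x$ with $\omega=16\pi n$. This function lies in $\mathcal F$ if $c_1$ is small. Call the maximal intervals on which $|\sin(\omega x+p\pi/2)|\ge1/2$ *arcs*. Each has length $1/(24n)$, and $[1/4,3/4]$ contains $2n$ disjoint pairs of neighbouring arcs.

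Take a dyadic $h\in(\epsilon/(2n+2N),\epsilon/(n+N)]$ with $\epsilon$ small. By (18), $|T_h\mu|\ge cn^{p-\nu}$ on the arcs, with opposite signs on neighbours.

If $P\in\Pi_n$, then $T_hP\in\Pi_n$, so it changes sign fewer than $n$ times. On the convex hulls of at least $n$ of the pairs it does not change sign. On one arc of each such pair, therefore, $|T_h(\mu-P)|\ge cn^{p-\nu}$. These arcs contain at least $1/(48h)\ge2N$ grid points in total. By (19),

$$\sigma_N(\mu-P)\ge ch^pn^{p-\nu}\ge cn^{p-\nu}(n+N)^{-p}.$$

For the last assertion, take $n=N=\lfloor s/2\rfloor$ in the upper bound. In the lower bound, use $E_{n,N}\ge E_{s,s}$ for $n+N\le s$. ∎

## Appendix C: Proof of Theorem 3

Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$, and write $2x-1=\cos\theta$. Darboux's formula [18, Th. 8.21.8 and (4.21.7)] gives, for fixed $j\ge0$ and uniformly on compact subsets of $(0,1)$,

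$$L_n^{(j)}(x)=n^jw_j(x)\cos\left((n+\tfrac12)\theta-\tfrac{(2j+1)\pi}4\right)+\mathcal O(n^{j-1}), \tag{23}$$

where $w_j$ is smooth and positive.

Let $a_1,a_2,\dots$ be the breakpoints, with a jump at $a_1$. Put $R_n=\mu-S_n\mu$ and

$$\Omega(x)=\prod_i(x-a_i)^{p+5},\qquad u_i(x)=\int_0^1\frac{\Omega(t)-\Omega(x)}{t-x}\,\mu(t)L_i(t)\,dt.$$

The $u_i$ are polynomials of bounded degree, so all norms on them are equivalent. The Christoffel–Darboux formula gives

$$\Omega R_n=[\Omega\mu-S_n(\Omega\mu)]+\chi_n(u_nL_{n-1}-u_{n-1}L_n),\qquad\chi_n\to\tfrac14. \tag{24}$$

The function $\Omega\mu$ has $p+4$ continuous derivatives. By Jackson's theorem, its Legendre coefficients are $\mathcal O(i^{-p-4})$. By (23), the bracket in (24) and its first $p+1$ derivatives are thus $\mathcal O(n^{-2})$ on compact subsets of $(0,1)$.

We first show that $\eta_n=\|u_{n-1}\|+\|u_n\|$ is at least $c/n$ for large $n$. With $\Omega_1(t)=\Omega(t)/(t-a_1)^{p+5}$, we have

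$$u_i^{(p+4)}(a_1)=(p+4)!\,\langle\Omega_1\mu,L_i\rangle.$$

Here $\Omega_1\mu=b\mathbf 1_{t>a_1}+v$, with $b\ne0$ and $v$ Lipschitz. Legendre's equation $(t(1-t)L_i')'=-i(i+1)L_i$ and Bessel's inequality give $\sum_ii(i+1)\langle v,L_i\rangle^2\le\int_0^1t(1-t)v'(t)^2dt$. Therefore

$$\langle\Omega_1\mu,L_i\rangle=\frac{b\,a_1(1-a_1)}{i(i+1)}L_i'(a_1)+o(1/i).$$

In (23), the phases for $i=n-1$ and $i=n$ differ by $\theta(a_1)\in(0,\pi)$. The two cosines cannot both be small, and so $\eta_n\ge c/n$.

Fix a closed interval $U\subset(0,1)$ free of breakpoints. On a neighbourhood of $U$, (23), (24) and Leibniz's rule give

$$|R_n^{(j)}|\le Cn^j\eta_n\quad(j=p,\,p+1),\qquad R_n^{(p)}=n^p\operatorname{Re}(Z_ne^{\mathrm i\phi_n})+\mathcal O(n^{p-1}\eta_n), \tag{25}$$

where $\phi_n=(n+\frac12)\theta-(2p+1)\pi/4$ and $Z_n=\chi_nw_p\,(u_ne^{-\mathrm i\theta}-u_{n-1})/\Omega$.

Since $\sin\theta\ge c$ on $U$, we have $|Z_n|\ge c(|u_n|+|u_{n-1}|)$, whence $\int_U|Z_n|^2\ge c\eta_n^2$. Also $|Z_n|+|Z_n'|\le C\eta_n$, so integration by parts gives $\int_UZ_n^2e^{2\mathrm i\phi_n}=\mathcal O(\eta_n^2/n)$. It follows that $\int_U|R_n^{(p)}|^2\ge cn^{2p}\eta_n^2$ for large $n$. Together with the upper bound in (25), this shows that $|R_n^{(p)}|\ge cn^p\eta_n$ on a subset of $U$ of measure at least $c$.

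Take $h$ as in Appendix B, with $\epsilon$ small. At least $c/h\ge2N$ grid points lie within distance $h$ of that subset. At these points, (18) and (25) give $|T_hR_n|\ge cn^p\eta_n\ge cn^{p-1}$. Now (19) yields (13). ∎

## Appendix D: Proof of Theorem 4

*Lemma 4:* Let $1/k\le h\le1$, and let $V$ be a function on $[0,1]$ with $|V|\le C/h$ and $\int|V|\le C$. Then, uniformly over $\mathcal S$,

$$E\left(\int_0^1V(Y-\mu)\right)^2\le\frac C{kh}.$$

*Proof:* Let $\ell(v)$ be the length of the cell containing $v$. Since $\Pr\{\ell(v)>2u\}\le2e^{-ku/B}$, we have $E\ell(v)^2\le C/k^2$. Let $w_t$ be the integral of $V$ over the cell with right end $x_t$, and put $w_t=0$ if $x_t\notin[0,1]$. Then

$$\sum_t|w_t|\le C,\qquad E\sum_tw_t^2\le\int V(v)^2E\ell(v)\,dv\le\frac C{kh}.$$

With $m_0=m-Em(x_0)$, the integral in the lemma equals

$$\Big[\sum_tw_t\mu(x_t)-\int V\mu\Big]+\sum_tw_tz_t+\sum_{i\ge1}\lambda_i\sum_tw_tm_0(x_{t-i}).$$

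As $\mu$ is Lipschitz between its breakpoints $a_i$, the bracket is bounded by $(C/h)\big(\int\ell+\ell(1)+\sum_i\ell(a_i)\big)$. Its mean square is at most $C/(kh)^2\le C/(kh)$. By Assumption 3, the second term has mean square at most $BE\sum w_t^2$.

For the third term, fix $i\ge1$ and expand the square of the inner sum into pairs $(t,t')$. Pairs with $|t-t'|\in\{0,i\}$ contribute at most $CE\sum w_t^2$. In all other pairs, the indices $t,t',t-i,t'-i$ are distinct. If $t-i\le0$ or $t'-i\le0$, the expectation vanishes by independence.

In the remaining case, condition on the unordered set $\{x_1,\dots,x_k\}$ and on $x_t,x_{t'}$. This fixes $w_t$ and $w_{t'}$, while $(x_{t-i},x_{t'-i})$ is drawn without replacement from the other $k-2$ values. With $S=\sum_{t=1}^km_0(x_t)$, the conditional mean of $m_0(x_{t-i})m_0(x_{t'-i})$ is therefore at most $C(S^2+k)/k^2$ in modulus. These pairs contribute at most

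$$CE\Big[\Big(\sum_t|w_t|\Big)^2\,\frac{S^2+k}{k^2}\Big]\le\frac Ck.$$

Minkowski's inequality and $\sum|\lambda_i|\le B$ complete the proof. ∎

Suppose that the window between $x$ and $x\pm h_i$ lies in $[0,1]$ and contains no breakpoint. Lemma 4, Taylor's formula and $h_i^{2\nu+1}\le1/k$ give

$$E(\bar\mu_i^\pm(x)-\mu(x))^2\le C\Big(h_i^{2\nu}+\frac1{kh_i}\Big)\le\frac C{kh_i}. \tag{26}$$

Let $u$ be the distance from $x$ to the nearest breakpoint. Clipping does not increase the error, and there are three cases.

- If $u>h_0$, then (26) applies to each admissible sign. The mean squared error of $\bar\mu(x)$ is at most $C/(kh_0)$.
- If $2/k<u\le h_0$, the windows pointing away from the breakpoint are admissible and free of breakpoints, because $2h_0<\delta$. Say their sign is $+$. By (26), $E\Gamma^+(x)^2\le C\log k/k$. Choose $i$ with $u/2\le h_i<u$. Whenever the sign $-$ is selected,
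 $$|\bar\mu_0^-(x)-\mu(x)|\le h_i^{-1/2}\Gamma^+(x)+|\bar\mu_i^-(x)-\mu(x)|,$$
 and (26) applies to the last term. The mean squared error is thus at most $C\log k/(ku)$.
- If $u\le2/k$, the error is at most $2B$.

Integration over $x$ gives

$$E\|\bar\mu-\mu\|^2\le C\Big(\frac1{kh_0}+\frac{\log^2k}k\Big)\le Ck^{-\frac{2\nu}{2\nu+1}}.$$

Step 2 gives $\|\check\mu-\mu\|\le2\|\bar\mu-\mu\|+1/k$, and Theorem 2 gives $\|\hat\mu-\check\mu\|\le C\varepsilon_{n,N}$. This proves the upper bound in (14).

For the lower bound, note that $\mathcal S$ contains the static systems $y_t=\mu(x_t)+z_t$ with any $\mu\in\mathcal F$, uniform input and standard Gaussian white noise. For these systems, every estimate has worst-case mean integrated squared error at least $ck^{-2\nu/(2\nu+1)}$, already over a ball of $C^\nu[0,1]$ [19]. An estimate with values in $\mathcal A_{n,N}$ also has $\|\tilde\mu-\mu\|\ge E_{n,N}(\mu)$ for every sample. Theorem 2 completes the proof. ∎

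## References

[1] P. Śliwiński, J. Rozenblit, M. W. Marcellin, and R. Klempous, "Wavelet amendment of polynomial models in Hammerstein systems identification," *IEEE Trans. Automat. Control*, vol. 54, no. 4, 2009.

[2] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[3] B. Adcock, S. Brugiapaglia, and M. King-Roskamp, "Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing," arXiv:1905.10028.

[4] H.-S. Oh, P. Naveau, and G. Lee, "Polynomial boundary treatment for wavelet regression," *Biometrika*, vol. 88, pp. 291–298, 2001.

[5] T. C. M. Lee and H.-S. Oh, "Automatic polynomial wavelet regression," *Stat. Comput.*, vol. 14, pp. 337–341, 2004.

[6] A. Herremans and D. Huybrechs, "Efficient function approximation in enriched approximation spaces," arXiv:2308.05652.

[7] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, pp. 3320–3325, 2003.

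[8] P. Hall, G. Kerkyacharian, and D. Picard, "On the minimax optimality of block thresholded wavelet estimators," *Statist. Sinica*, vol. 9, pp. 33–49, 1999.

[9] F. Abramovich, A. Antoniadis, and M. Pensky, "Estimation of piecewise-smooth functions by amalgamated bridge regression splines," IAP Statistics Network, Tech. Rep. 0623, 2006.

[10] D. Huybrechs, "How different is rational approximation from piecewise polynomial approximation?" arXiv:2608.11120.

[11] A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 54–81, 1993.

[12] E. B. Saff and V. Totik, "Polynomial approximation of piecewise analytic functions," *J. London Math. Soc.*, vol. 39, pp. 487–498, 1989.

[13] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.

[14] W. Greblicki and M. Pawlak, "Dynamic system identification with order statistics," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1474–1489, 1994.

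[15] V. G. Spokoiny, "Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice," *Ann. Statist.*, vol. 26, pp. 1356–1378, 1998.

[16] P. Qiu, "A jump-preserving curve fitting procedure based on local piecewise-linear kernel estimation," *J. Nonparametr. Stat.*, vol. 15, pp. 437–453, 2003.

[17] P. Borwein and T. Erdélyi, "A sharp Bernstein-type inequality for exponential sums," *J. Reine Angew. Math.*, vol. 476, pp. 127–141, 1996.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc., 1975.

[19] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.
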